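# Safe Linear Stochastic Bandits with Exponentially Small Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In the safe linear stochastic bandit problem of Khezeli and Bitar, the arm played at stage $t$ may fall below a reward threshold with probability at most $\delta_t$. They obtain expected regret $O(\sqrt T\log T)$ on ellipsoids when $\log(1/\delta_t)=O(\sqrt t)$. We determine how quickly the risk levels can decay. For every convex body of arms, we identify a critical exponent $K^*>0$. If $K<K^*$, risk levels proportional to $e^{-Kt}$ can be met with regret $O(\sqrt T)$. If $K>K^*$, the noise is Gaussian and the constant of proportionality is small, every safe policy has linear regret on some instance. The exponent is given by a variational formula and is at least $\gamma^2/(2\sigma^2)$, where $\gamma$ is the safety margin of the baseline arm and $\sigma$ is the noise level. This value is attained on a ball, where the minimax regret is of order $\sqrt T$, $T/\log T$ and $T$ below, at and above it.

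## 1 Introduction

We study how reliable a learning algorithm can be made without destroying its ability to learn. In the framework of Khezeli and Bitar (2020), a learner faces a linear bandit and knows one safe baseline arm. At each stage $t$, it must keep its expected reward above a threshold with probability at least $1-\delta_t$. Their main theorem bounds the expected regret by $O(\sqrt T\log T)$ when the arms form an ellipsoid and $\delta_t\ge\bar\delta e^{-K\sqrt t}$.

In a clinical trial, $\delta_t$ bounds the chance that the $t$-th patient receives an unacceptable treatment, so one wants it as small as possible. The rate $e^{-K\sqrt t}$ looks like a natural limit, because on an ellipsoid a policy with regret of order $\sqrt t$ can afford only order $\sqrt t$ information in suboptimal directions. However, safety concerns only the arm being played. A learner that changes its arm slowly has information of order $t$ about that arm.

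### 1.1 Contributions

We propose the *Safe Routing and Slow Exploitation* (SRSE) algorithm and prove matching impossibility results.

- **Exponentially small risk at the optimal regret rate.** For every $K<K^*$, SRSE meets the risk levels $\bar\delta e^{-Kt}$ with regret $O(\sqrt T)$, on any convex body and uniformly in the reward parameter. On ellipsoids with a positive baseline reward, the bound is $c\sigma d\sqrt T+O(1)$ with $c$ an absolute constant. This covers every risk sequence allowed by Khezeli and Bitar and removes their logarithm.
- **An exact threshold.** Each reward parameter $\theta$ has an exponent $\kappa(\theta)$ that separates $O(\sqrt T)$ regret from linear regret, and $K^*=\inf_\theta\kappa(\theta)$.
- **The boundary.** At $K=\gamma^2/(2\sigma^2)$, regret $O(T/\log T)$ is always attainable when the horizon is known. This rate is optimal on a ball.

### 1.2 Related Literature

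From Khezeli and Bitar (2020) we take the model, the mixing of the baseline with exploratory arms, and the use of a confidence set to approve arms. The closest later work is that of Moradipari, Thrampoulidis and Alizadeh (2020), who obtain high-probability regret $O(d\sqrt T\log T)$ on general convex sets. They use one confidence level $\delta$ for the whole horizon, as do Amani, Alizadeh and Thrampoulidis (2019) for a related constraint. The confidence radius multiplies $\sqrt T$ in such bounds, so they become linear at $\delta=e^{-KT}$. Conservative bandits (Wu et al. 2016; Kazerouni et al. 2017) constrain only the cumulative reward. We know of no earlier sublinear regret bound under exponentially decaying stagewise risk.

Without safety constraints, regret of order $d\sqrt T$ with no logarithm was established for ellipsoids by Zhang, Hadiji and Combes (2025), and for all compact sets by Wang (2026). We use a version of the latter result as a subroutine. Simchi-Levi, Zheng and Zhu (2023) study a different trade-off, between the mean and the tail of the cumulative regret.

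Our routes are related to the safely reachable sets of Sui et al. (2015). There, an arm that has been shown to be safe remains available. Here the required confidence keeps increasing, so evidence must be renewed and the order of play matters. Our lower bounds use a change of measure in the tradition of Lai and Robbins (1985), in the Hölder form familiar from strong converses in hypothesis testing.

### 1.3 Organization

Sections 2 and 3 fix the notation, the model and the critical exponent. Section 4 describes the algorithm, Section 5 states the guarantees, and Section 6 works out an example. The proofs are in the Appendices.

## 2 Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $u_+=\max\{u,0\}$. An $h$-net of a set is a finite subset that comes within distance $h$ of each of its points. Ties are broken by fixed measurable rules.

## 3 Problem Formulation

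### 3.1 Linear Bandit Model

The set of arms $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. At stage $t$, the learner chooses $X_t\in\mathcal X$ using past observations and independent randomization. It observes
$$Y_t=\langle X_t,\theta\rangle+\eta_t .$$
The gap of an arm and the expected regret are
$$g_\theta(x)=\max_{y\in\mathcal X}\langle y-x,\theta\rangle,\qquad R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T g_\theta(X_t).$$

**Assumption 1.** $\|\theta\|\le1$, and $\|x\|\le1$ for all $x\in\mathcal X$.

Known bounds $S$ and $L$ on these norms reduce to this case by rescaling. All gaps then lie in $[0,2]$.

**Assumption 2.** The $\eta_t$ are independent and satisfy $\mathbb E e^{u\eta_t}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$, where $\sigma>0$ is known.

By *Gaussian noise* we mean $\eta_t\sim N(0,\sigma^2)$.

### 3.2 Safe Linear Bandit Model

**Assumption 3 (Baseline Arm).** The learner knows $X_0\in\mathcal X$ and $b_0\in\mathbb R$ with $\langle X_0,\theta\rangle\ge b_0$.

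The possible parameters thus form the compact convex set
$$\Theta=\{\phi:\|\phi\|\le1,\ \langle X_0,\phi\rangle\ge b_0\}.$$
Fix a threshold $b<b_0$ and put $\gamma=b_0-b$. The *margin* of an arm is $m_\theta(x)=\langle x,\theta\rangle-b$, and $m^*_\theta$ is its maximum over $\mathcal X$.

**Definition 1 (Stagewise Safety).** A policy is *safe* for the risk levels $(\delta_t)$ if $\mathbb P_\theta(m_\theta(X_t)<0)\le\delta_t$ for all $t\ge1$ and $\theta\in\Theta$.

The arms that are known to be safe in advance form the compact convex set
$$\mathcal X^\circ=\{x\in\mathcal X: m_\phi(x)\ge0\text{ for all }\phi\in\Theta\}.$$
It contains $(1-\rho)X_0+\rho\mathcal X$ for $\rho=\min\{1,\gamma/2\}$. Hence it contains a basis $B_1,\dots,B_d$ of $\mathbb R^d$, which we fix.

### 3.3 The Critical Risk Exponent

The *evidence* that the arms $x_1,\dots,x_{t-1}$ provide for the safety of $x_t$ is
$$\mathrm{ev}_\theta(x_1,\dots,x_t)=\inf\Big\{\Big(\frac1t\sum_{s<t}\langle x_s,\theta-\phi\rangle^2\Big)^{1/2}:\ \phi\in\Theta,\ m_\phi(x_t)<0\Big\}.$$
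It is infinite if $x_t\in\mathcal X^\circ$, and at most $2$ otherwise. A *route* is a finite sequence of arms $p=(x_1,\dots,x_n)$. Its *value* is
$$v_\theta(p)=\min\Big\{m_\theta(x_n),\ \min_{i\le n}\mathrm{ev}_\theta(x_1,\dots,x_i)\Big\}.$$

**Definition 2 (Critical Exponent).** Let $v(\theta)=\sup_pv_\theta(p)$. Set $\kappa(\theta)=\infty$ if $\mathcal X^\circ$ contains an optimal arm for $\theta$, and set
$$\kappa(\theta)=\frac{v(\theta)^2}{2\sigma^2}$$
otherwise. Let $K^*=\inf_{\theta\in\Theta}\kappa(\theta)$.

A route of positive value starts in $\mathcal X^\circ$. By the triangle inequality, $v_\theta(p)$ and $v(\theta)$ are $1$-Lipschitz in $\theta$. Routes of length one give the lower bounds in
$$\gamma\le\max_{x\in\mathcal X^\circ}m_\theta(x)\le v(\theta)\le m^*_\theta,\qquad K^*\ge K_0:=\frac{\gamma^2}{2\sigma^2}.\tag{1}$$
Given an exponent $K$, we always write $w=\sigma\sqrt{2K}$.

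## 4 A Safe Linear Bandit Algorithm

SRSE works in *attempts*. An attempt fixes a rough estimate of $\theta$, follows a route of high value, and then moves slowly among nearly optimal arms. It is closed as soon as a proposed arm cannot be certified or the estimate looks wrong. The tuning parameters are $\varepsilon\in(0,1/4]$, $h\in(0,\varepsilon]$ and an integer $t_0\ge1$.

### 4.1 Regularized Least Squares Estimator

Let $V_t=I+\sum_{s=1}^tX_sX_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s=1}^tX_sY_s$. The following is Theorem 2 of Abbasi-Yadkori, Pál and Szepesvári (2011), combined with $\det V_{t-1}\le t^d$.

**Theorem 1.** For any policy and $\delta\in(0,1]$, with probability at least $1-\delta$, for all $t\ge1$,
$$\|\hat\theta_{t-1}-\theta\|_{V_{t-1}}\le r_t(\delta):=\sigma\sqrt{2\log(1/\delta)+d\log t}+1 .$$

An arm $x$ is *certified* at stage $t$ if $m_\phi(x)\ge0$ for every $\phi\in\Theta$ with $\|\hat\theta_{t-1}-\phi\|_{V_{t-1}}\le r_t(\delta_t)$. Arms in $\mathcal X^\circ$ are always certified.

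### 4.2 Safe Routing

Fix an $h$-net $\mathcal N$ of $\Theta$. Call $a\in\mathcal N$ *promising* if $v(a)\ge w+30\varepsilon$. For each promising $a$, fix a route $p(a)$ with $v_a(p(a))\ge w+29\varepsilon$, and define
$$G_a=\{x\in\mathcal X:g_a(x)\le6h\}.$$

The next lemma says that, along a slowly moving sequence, the evidence is almost as large as the margin.

**Lemma 1 (Slow Motion).** Let $y_1,\dots,y_j$ and $z_1,\dots,z_j$ be arms with $\|z_{l+1}-z_l\|\le\varepsilon/l$ for $l<j$. Put $D=\|y_j-z_j\|+\frac1j\sum_{l<j}\|y_l-z_l\|$. Then
$$\mathrm{ev}_\theta(y_1,\dots,y_j)\ge m_\theta(y_j)-2(\varepsilon+D+1/j).$$

Let $M=\lceil e^{2/\varepsilon}\rceil$. A *glide* from $z$ to $z'$ begun at index $j$ starts from $z_j=z$. It obtains $z_{l+1}$ by moving $z_l$ toward $z'$ by the distance $\min\{\varepsilon/l,\|z'-z_l\|\}$, and it proposes $y_l=z_l$ for $j<l\le Mj$. Since $\varepsilon\log M\ge2$, it ends at $z'$.

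An attempt opened after stage $s$ has an *anchor* $a\in\mathcal N$ and generates proposals $y_1,y_2,\dots$. Suppose that $a$ is promising and $p(a)=(x_1,\dots,x_n)$. The attempt begins as follows.

1. Propose $x_1,\dots,x_n$ in order, each $N=\lceil s/\varepsilon\rceil$ times in a row.
2. Keep proposing $x_n$ up to index $J=\lceil nN/\varepsilon\rceil$.
3. Glide from $x_n$ to a fixed point of $G_a$, finishing at index $MJ$.

### 4.3 Safe Slow Exploitation

The next lemma is essentially the theorem of Wang (2026). We include a short proof to obtain a horizon-free form with explicit dependence on $\sigma$.

**Lemma 2 (Base Policy).** For every nonempty compact $A\subseteq\mathcal X$, there is a policy $\mathrm{Base}(A)$ that plays in $A$ and whose expected regret against the best arm of $A$ is at most
$$\Psi(n)=c_0\sigma d\sqrt n+4d^2\log_2(2n)$$
after any number $n$ of plays. Here $c_0$ is an absolute constant.

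After step 3, if $\operatorname{diam}G_a\le2\varepsilon$, the attempt runs $\mathrm{Base}(G_a)$ indefinitely. Otherwise it repeats the following *cycle*, where $j$ is the current index and $z\in G_a$ is the endpoint of the last glide.

- Run a fresh copy of $\mathrm{Base}((1-\varepsilon)z+\varepsilon G_a)$ for $j$ proposals. Write these proposals as $(1-\varepsilon)z+\varepsilon u_l$ with $u_l\in G_a$.
- Let $z'$ be the average of the $u_l$. Glide from $z$ to $z'$, finishing at index $2Mj$.

An attempt whose anchor is not promising just runs $\mathrm{Base}(\mathcal X^\circ)$.

**Algorithm 1 (SRSE).** At each stage $t=1,2,\dots$:

1. If $t=k^3$ for an integer $k$, play $B_{1+(k\bmod d)}$.
2. Otherwise, if $t\le t_0$, play $X_0$.
3. Otherwise, do the following.
   - If no attempt is open, open one with $s=t-1$. Its anchor $a$ is the point of $\mathcal N$ nearest to $\hat\theta_{t-1}$.
   - Let $y$ be the next proposal of the open attempt. If $y$ is certified and
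   $$\|\hat\theta_{t-1}-a\|\le h\,(3-t^{-1/24}),\tag{2}$$
   play $y$ and pass the reward to the attempt. If not, play $X_0$ and close the attempt.

The tolerance in (2) increases with $t$. This prevents a borderline anchor from being rejected very late, when a restart would be expensive.

## 5 Theoretical Results

**Theorem 2 (Stagewise Safety Guarantee).** SRSE is safe for any risk levels $\delta_t\in(0,1]$ and any tuning parameters.

**Theorem 3 (Upper Bound on Expected Regret).** Fix $\bar\delta\in(0,1]$ and $0\le K<K'<\infty$, and suppose that
$$\delta_t\ge\bar\delta e^{-Kt}\quad\text{for all }t\ge1.\tag{3}$$
Let $\Theta_1\subseteq\Theta$ be a compact, possibly empty, set of parameters that each have a unique optimal arm. SRSE can be tuned so that, for all $\theta\in\Theta$ with $\kappa(\theta)\ge K'$ and all $T\ge1$,
$$R_T(\theta)\le C\sqrt T.\tag{4}$$
If in addition $\theta\in\Theta_1$, then
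$$R_T(\theta)\le c\,\sigma d\sqrt T+C.\tag{5}$$
The constant $c$ is absolute. Neither the tuning nor the finite constant $C$ depends on $\theta$ or $T$.

The proof has three parts. An attempt with an accurate anchor keeps its evidence above $w$. After a random time with bounded second moment, this is enough for certification. Restarts then cease, and the remaining regret is governed by the base policy. When $K'\le K_0$, no search over routes is needed, because $p(a)=(X_0)$ works for every anchor.

The next theorem shows that the exponent $\kappa(\theta)$ cannot be increased, even by a policy designed with $\theta$ in mind.

**Theorem 4 (Lower Bound on Expected Regret).** Let the noise be Gaussian, $\theta\in\Theta$ and $K>\kappa(\theta)$. There are $\delta_*,c_*>0$ such that every policy that is safe for risk levels $\delta_t\le\delta_*e^{-Kt}$ has $R_T(\theta)\ge c_*T$ for all $T\ge1$.

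**Corollary 1 (Sharp Threshold).** If $K<K^*$, then for every $\bar\delta\in(0,1]$, SRSE can meet the risk levels $\bar\delta e^{-Kt}$ with $\sup_\Theta R_T=O(\sqrt T)$. If also $\mathcal X$ is an ellipsoid and $b_0>0$, then (5) holds on all of $\Theta$. If $K>K^*$, the noise is Gaussian and $\bar\delta$ is small enough, then every safe policy has $\sup_\Theta R_T=\Omega(T)$.

The corollary is immediate from Theorems 2–4. For ellipsoids, note that $b_0>0$ excludes $\theta=0$, so one may take $\Theta_1=\Theta$.

Every positive sequence with $\log(1/\delta_t)=o(t)$ satisfies (3) with $K=K_0/2$ and some $\bar\delta$. Hence Corollary 1 implies the regret rate in Theorem 3 of Khezeli and Bitar (2020) without its logarithm.

The leading term of (5) has the optimal order on ellipsoids when $d\ge3$ and $\Theta$ has nonempty interior. Indeed, Zhang, Hadiji and Combes (2025) show that, under Gaussian noise and for large $T$, even an unconstrained policy has regret at least $\sigma(d-2)\sqrt T/16$ somewhere in any given neighborhood of a nonzero parameter.

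At the exponent $K_0$ itself, learning is still possible in every geometry.

**Theorem 5 (Boundary Guarantee).** Suppose that (3) holds with $K=K_0$. There is $C<\infty$ such that, for each horizon $T\ge2$, some safe policy has $\sup_\Theta R_T\le CT/\log T$.

We do not claim that SRSE is computationally efficient, and we leave open the case $K=K^*>K_0$. Our constant $C$ in Theorem 3 is large, since $M$ is exponential in $1/\varepsilon$. The next section shows that exponential growth near the threshold is unavoidable.

## 6 An Illustrative Example

Let $\mathcal X$ be the unit ball, $X_0=0$, $b_0=0$ and $\gamma\in(0,1)$, and let the noise be Gaussian. Then $\Theta$ is the unit ball and $\mathcal X^\circ$ is the ball of radius $\gamma$.

**Theorem 6 (The Ball).** In this example,
$$\kappa(\theta)=\frac{\gamma^2(1+\|\theta\|)^2}{2\sigma^2}\quad\text{for }\theta\ne0,\qquad K^*=K_0 .$$
Moreover, there are $\delta_*,c_*>0$ with the following property. If $K\in[K_0/4,K_0]$, $T\ge2$ and $(K_0-K)\log T\le c_*$, then every policy that is safe for risk levels $\delta_t\le\delta_*e^{-Kt}$ has $\sup_\Theta R_T\ge c_*T/\log T$.

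Take $\delta_t=\bar\delta e^{-Kt}$ with $\bar\delta$ small enough, and let policies know $T$. Theorems 2–6 and the unconstrained $\Omega(\sqrt T)$ bound for the ball (Lattimore and Szepesvári 2020, Theorem 24.2) determine the minimax rate for every $K$.

| Risk exponent | Order of the minimax regret |
|---|---|
| $K<\gamma^2/(2\sigma^2)$ | $\sqrt T$ |
| $K=\gamma^2/(2\sigma^2)$ | $T/\log T$ |
| $K>\gamma^2/(2\sigma^2)$ | $T$ |

Choosing $T=\lfloor e^{c_*/(K_0-K)}\rfloor$ in Theorem 6 also shows that any uniform bound $C\sqrt T$ needs $C\ge e^{\Omega(1/(K_0-K))}$ as $K\uparrow K_0$.

## Appendices

Below, $C$ denotes a finite constant that may change from line to line and does not depend on $\theta$, $T$ or the history.

### A.1 Proof of Lemma 1

We have
$$\sum_{l<j}\|z_l-z_j\|\le\sum_{k<j}k\|z_{k+1}-z_k\|\le\varepsilon j .$$
Therefore $\frac1j\sum_{l<j}\|y_l-y_j\|\le\varepsilon+D$.

Take $\phi\in\Theta$ with $m_\phi(y_j)<0$ and put $\Delta=\theta-\phi$. Then $\|\Delta\|\le2$ and $m_\theta(y_j)<\langle y_j,\Delta\rangle\le2$. By the Cauchy–Schwarz inequality,
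$$\Big(\frac1j\sum_{l<j}\langle y_l,\Delta\rangle^2\Big)^{1/2}\ge\frac1j\sum_{l<j}\langle y_l,\Delta\rangle\ge\Big(1-\frac1j\Big)\langle y_j,\Delta\rangle-2(\varepsilon+D).$$
The right side is at least $m_\theta(y_j)-2/j-2(\varepsilon+D)$. ∎

### A.2 Proof of Theorem 2

Every arm that SRSE plays is certified. Hence $m_\theta(X_t)<0$ implies $\|\hat\theta_{t-1}-\theta\|_{V_{t-1}}>r_t(\delta_t)$. By Theorem 1, this has probability at most $\delta_t$. ∎

### A.3 Proof of Theorem 3

Let $w'=\sigma\sqrt{2K'}$ and $\varepsilon=\min\{1/4,(w'-w)/33\}$. Choose $h\in(0,\varepsilon]$ such that
$$\operatorname{diam}\{x\in\mathcal X:g_\theta(x)\le12h\}\le2\varepsilon\quad\text{for all }\theta\in\Theta_1.\tag{6}$$
Such an $h$ exists. Otherwise, letting $h\to0$ and passing to a convergent subsequence would give a parameter in $\Theta_1$ with two optimal arms at distance at least $2\varepsilon$.

Let $\tau$ be the least positive integer such that $\|\hat\theta_{t-1}-\theta\|_{V_{t-1}}\le t^{1/12}$ for all $t\ge\tau$. Call an anchor $a$ *accurate* if $\|a-\theta\|\le3h$. We use three lemmas, which are proved in A.4–A.6.

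**Lemma 3 (Certification).** Under any policy, $\mathbb E\tau^2\le C_\tau$, where $C_\tau<\infty$ depends only on $d$ and $\sigma$. Suppose that (3) holds, $t\ge\tau$ and
$$\varepsilon\sqrt t>t^{1/12}+r_t(\bar\delta).\tag{7}$$
Then every arm $x$ with $\mathrm{ev}_\theta(X_1,\dots,X_{t-1},x)\ge w+\varepsilon$ is certified at stage $t$.

**Lemma 4 (Evidence of an Attempt).** Suppose that $t_0^{-2/3}\le\varepsilon$. If an attempt with an accurate anchor proposes $y$ at stage $t$, then $\mathrm{ev}_\theta(X_1,\dots,X_{t-1},y)\ge w+\varepsilon$.

**Lemma 5 (Regret of an Attempt).** Let $\kappa(\theta)\ge K'$. Condition on a history at which an attempt is opened after stage $s$ with an accurate anchor. The expected total gap of its proposals played up to stage $T$ is at most $Cs+C\sqrt T$. If $\theta\in\Theta_1$, it is at most $Cs+\Psi(T)$.

*The choice of $t_0$.* The basis arms played at the cubes, together with the regularizer, ensure that $\lambda_{\min}(V_{t-1})\ge t^{1/3}/C$. Thus $\|\hat\theta_{t-1}-\theta\|\le C_1t^{-1/12}$ for $t\ge\tau$, where $C_1$ depends only on the basis.

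Choose $t_0\ge\max\{C_\tau,\varepsilon^{-3/2}\}$ so large that (7) and $C_1t^{-1/24}\le h/4$ hold for all $t\ge t_0$. With $\tau'=\max\{\tau,t_0+1\}$, we obtain
$$\|\hat\theta_{t-1}-\theta\|\le\tfrac h4t^{-1/24}\quad\text{for all }t\ge\tau'.\tag{8}$$
By Lemmas 3 and 4, from stage $\tau'$ on, every proposal of an attempt with an accurate anchor is certified.

*The number of attempts.* By (8), an attempt opened at a stage $t\ge\tau'$ has $\|a-\theta\|\le3h/2$. From then on, the left side of (2) is at most $7h/4$, so this attempt is never closed.

The total number $A$ of attempts therefore satisfies $A\le\tau'$, and $A=1$ if $\tau\le t_0$. It follows that
$$\mathbb EA\le1+\mathbb E[\tau\mathbf 1\{\tau>t_0\}]\le1+C_\tau/t_0\le2 .$$

*The start of the last attempt.* Let $u\le2\tau'$ be the first stage at or after $\tau'$ that is not a cube. If the attempt active at $u$ survives that stage, then (2) and (8) give
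$$\|a-\theta\|\le h\big(3-\tfrac34u^{-1/24}\big).$$
Its anchor is thus accurate. For $t\ge2^{24}u$ we have $u^{-1/24}\ge2t^{-1/24}$, so
$$\|\hat\theta_{t-1}-a\|\le h\big(3-\tfrac32t^{-1/24}+\tfrac14t^{-1/24}\big),$$
and (2) holds.

The attempt active at $u$ is therefore either never closed or closed before stage $2^{24}u$. In the second case, its successor opens within two stages and is never closed. In both cases the last attempt has an accurate anchor, and every attempt has $s\le2^{25}\tau'$.

*The total regret.* The cubes cost at most $2T^{1/3}$. The stages before the last attempt cost at most $2^{26}\tau'$.

Since gaps are nonnegative, the cost of the last attempt is at most the total cost of all attempts with accurate anchors. Apply Lemma 5 at the opening of each of these. Their values of $s$ sum to at most $2^{25}\tau'^2$, and $\mathbb EA\le2$. Hence
$$R_T(\theta)\le2T^{1/3}+C\,\mathbb E\tau'^2+C\sqrt T,$$
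which proves (4).

For $\theta\in\Theta_1$, the last term can be replaced by $2\Psi(T)$. Since $2T^{1/3}+8d^2\log_2(2T)\le\sigma d\sqrt T+C$, this proves (5) with $c=2c_0+1$. ∎

### A.4 Proof of Lemma 3

Solving $r_t(\delta)=t^{1/12}$ in Theorem 1 gives
$$\mathbb P\big(\|\hat\theta_{t-1}-\theta\|_{V_{t-1}}>t^{1/12}\big)\le t^{d/2}\exp\Big(-\frac{(t^{1/12}-1)^2}{2\sigma^2}\Big).$$
The right side decays faster than every power of $t$. A union bound gives the same decay for the tail of $\tau$, which proves the moment bound.

By (3), $r_t(\delta_t)\le w\sqrt t+r_t(\bar\delta)$. If $\phi\in\Theta$ and $m_\phi(x)<0$, then $\|\theta-\phi\|_{V_{t-1}}\ge(w+\varepsilon)\sqrt t$. By (7),
$$\|\hat\theta_{t-1}-\phi\|_{V_{t-1}}\ge(w+\varepsilon)\sqrt t-t^{1/12}>r_t(\delta_t).$$
Thus no such $\phi$ lies in the confidence set. ∎

### A.5 Proof of Lemma 4

If $a$ is not promising, all proposals lie in $\mathcal X^\circ$ and have infinite evidence. Suppose that $a$ is promising, and put $\nu=v_\theta(p(a))$. The Lipschitz property gives $\nu\ge w+26\varepsilon$. We first show that
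$$\mathrm{ev}_\theta(y_1,\dots,y_j)\ge w+5\varepsilon\quad\text{for all }j.\tag{9}$$
Let $\Delta=\theta-\phi$, where $\phi\in\Theta$ and $m_\phi(y_j)<0$.

*Along the route.* If $(i-1)N<j\le iN$ with $i\le n$, then
$$\sum_{l<j}\langle y_l,\Delta\rangle^2\ge N\sum_{k<i}\langle x_k,\Delta\rangle^2\ge Ni\nu^2\ge j\nu^2 .$$

*At the end of the route.* If $nN<j\le J$, then $\langle x_n,\Delta\rangle>m_\theta(x_n)\ge\nu$. The same sum is therefore at least
$$Nn\nu^2+\big(j-1-(n-1)N\big)\nu^2\ge j\nu^2 .$$

*After index $J$.* For $x\in G_a$, accuracy and (1) give
$$m_\theta(x)\ge m^*_a-9h\ge v(a)-9\varepsilon\ge w+21\varepsilon .$$
The bound $w+21\varepsilon$ also holds at $x_n$. By convexity, it holds for every proposal after index $J$.

We apply Lemma 1 as follows. Let $z_l=x_n$ for $l\le J$, let $z_l=y_l$ during glides, and keep $z_l$ constant while a base policy runs. Then $\|y_l-z_l\|\le2\varepsilon$ for all $l>nN$. For $j>J$, this gives $D\le4\varepsilon+2nN/j\le6\varepsilon$ and $1/j\le\varepsilon$. Lemma 1 loses at most $16\varepsilon$, which completes the proof of (9).

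It remains to pass from the index $j$ to the stage $t$. If $j\le N$, then $y_j=x_1\in\mathcal X^\circ$ and there is nothing to prove. If $j>N$, then $s\le\varepsilon t$. Also $t^{1/3}\le\varepsilon t$ and $t\le s+j+t^{1/3}$, so $j\ge(1-2\varepsilon)t$. All of $y_1,\dots,y_{j-1}$ were played before stage $t$, and hence
$$\mathrm{ev}_\theta(X_1,\dots,X_{t-1},y_j)\ge(1-2\varepsilon)\,\mathrm{ev}_\theta(y_1,\dots,y_j).$$
Finite evidence is at most $2$, so this step loses at most $4\varepsilon$. ∎

### A.6 Proof of Lemma 5

Consider a copy of the attempt that is never closed and receives the noise of the successive stages that are not cubes. It agrees with the actual attempt until that attempt is closed. It suffices to bound the expected total gap of its first $T$ proposals. Given the history at the opening, its noise satisfies Assumption 2.

If $a$ is not promising, then $v(\theta)<w+33\varepsilon\le w'$. Since $\kappa(\theta)\ge K'$, an optimal arm must lie in $\mathcal X^\circ$. The cost is then at most $\Psi(T)$.

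Now let $a$ be promising. Accuracy gives $|g_a-g_\theta|\le6h$ on $\mathcal X$. Thus $G_a$ contains every optimal arm for $\theta$, and $G_a\subseteq\{g_\theta\le12h\}$. Since $\mathcal N$ is finite, the routes have bounded length, so $J\le Cs$.

If $\operatorname{diam}G_a\le2\varepsilon$, the cost is at most $2MJ+\Psi(T)$. By (6), this is always the case when $\theta\in\Theta_1$.

Otherwise, the cycles begin at the indices $j_k=(2M)^kMJ$ for $k\ge0$. The proposals up to the end of cycle $0$ cost at most $Cs$. In cycle $k$, the regret of the base policy on its own arm set is
$$\varepsilon\sum_lg_\theta(u_l)=\varepsilon j_k\,g_\theta(z').$$
Hence $\mathbb Eg_\theta(z')\le\Psi(j_k)/(\varepsilon j_k)\le C/\sqrt{j_k}$.

Since $g_\theta$ is affine, the whole cycle costs at most $2Mj_k(g_\theta(z)+g_\theta(z'))$. For $k\ge1$, the point $z$ is the output of the previous cycle, so the expected cost is at most $C\sqrt{j_k}$. Summing over $j_k\le T$ gives $C\sqrt T$. ∎

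### A.7 Proof of Theorem 4

The following lemma, proved in A.8, shows that every safe policy must collect evidence. Write
$$|\Delta|_t=\Big(\frac1t\sum_{s=1}^{t-1}\langle X_s,\Delta\rangle^2\Big)^{1/2}.$$

**Lemma 6 (Necessary Evidence).** Let the noise be Gaussian. Fix $\alpha\in(0,1)$ and $\bar w>0$, and put $\alpha_t=\alpha t^{-1/4}$. There is $\delta_*>0$, depending only on $\alpha,\bar w,d,\sigma$, with the following property. Let $0<w\le\bar w$, and let a policy be safe for risk levels $\delta_t\le\delta_*e^{-Kt}$. Then for each $\theta\in\Theta$, with $\mathbb P_\theta$-probability at least $1-\alpha$,
$$m_\phi(X_t)<-\alpha_t\ \Longrightarrow\ |\theta-\phi|_t\ge w-2\alpha_t\qquad\text{for all }t\ge1,\ \phi\in\Theta.\tag{10}$$

Since $K>\kappa(\theta)$, no optimal arm lies in $\mathcal X^\circ$, and we can fix $w_1\in(v(\theta),w)$. Choose $\zeta\in(0,\gamma)$ such that
$$F=\{x\in\mathcal X:g_\theta(x)\le\zeta\}$$
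is disjoint from $\mathcal X^\circ$. If $v(\theta)<m^*_\theta$, require also that $\zeta<m^*_\theta-v(\theta)$.

Choose $\alpha\le1/2$ so small that $\mu=\alpha/\gamma$ satisfies $\mu\le\min\{1/2,\zeta/4\}$ and $2\alpha+4\mu\le w-w_1$. Apply Lemma 6 with $\bar w=w$, and work on the event (10).

Define $x_t=(1-\mu)X_t+\mu X_0$. If $\phi\in\Theta$ and $m_\phi(x_t)<0$, then $m_\phi(X_t)<-\mu\gamma\le-\alpha_t$. Replacing each $X_s$ by $x_s$ changes $|\theta-\phi|_t$ by at most $4\mu$. Hence
$$\mathrm{ev}_\theta(x_1,\dots,x_t)\ge w_1\quad\text{for all }t.\tag{11}$$
Let $n$ be the number of stages $t\le T$ with $x_t\notin F$. By (11), $x_1\in\mathcal X^\circ$, so $n\ge1$. We claim that $n\ge p_0T$ for a constant $p_0>0$ that depends neither on $T$ nor on the policy.

*The case $v(\theta)<m^*_\theta$.* The route $(x_1,\dots,x_t)$ has value at most $v(\theta)<w_1$. By (11), this forces $m_\theta(x_t)\le v(\theta)$. Thus $x_t\notin F$ for every $t$, and $n=T$.

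*The case $v(\theta)=m^*_\theta$.* Put $q=(m^*_\theta/w_1)^2<1$. Since $F$ is compact and disjoint from $\mathcal X^\circ$,
$$\max_{x\in F}\min_{\phi\in\Theta}m_\phi(x)<0 .$$
Both sets are compact and convex, so the minimax theorem gives one $\phi\in\Theta$ with $m_\phi<0$ on all of $F$. Let $\psi(x)=\langle x,\theta-\phi\rangle$ and $Q_t=\sum_{s\le t}\psi(x_s)^2$. On $F$ we have $\psi>m_\theta\ge\gamma-\zeta>0$.

Suppose that $x_t\in F$. For every $u\in(m_\theta(x_t)/\psi(x_t),1]$, the parameter $\theta+u(\phi-\theta)$ lies in $\Theta$ and gives $x_t$ a negative margin. By (11), $w_1\le u\sqrt{Q_{t-1}/t}$. Letting $u$ decrease to its infimum gives $\psi(x_t)^2\le qQ_{t-1}/t$. Therefore, at every stage,
$$Q_t\le(1+q/t)\,Q_{t-1}+4\cdot\mathbf 1\{x_t\notin F\}.$$
Iterating from $Q_n\le4n$ yields $Q_T\le8n(T/n)^q$. On the other hand, $Q_T\ge(\gamma-\zeta)^2(T-n)$. Thus
$$(\gamma-\zeta)^2(1-n/T)\le8(n/T)^{1-q},$$
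which bounds $n/T$ away from zero and proves the claim.

Whenever $x_t\notin F$, we have $g_\theta(X_t)\ge\zeta-2\mu\ge\zeta/2$. The event (10) has probability at least $1/2$, so $R_T(\theta)\ge p_0\zeta T/4$. ∎

### A.8 Proof of Lemma 6

Take an $\alpha_t$-net of $\Theta$ with at most $(3/\alpha_t)^d$ points. If (10) fails at stage $t$, then $w>2\alpha_t$, and for some net point $\phi$ the event
$$E=\{m_\phi(X_t)<0,\ Q\le(w-\alpha_t)^2t\},\qquad Q=t\,|\theta-\phi|_t^2,$$
occurs. Safety under $\phi$ gives $\mathbb P_\phi(E)\le\delta_t$.

The log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_\phi$, on the history up to the choice of $X_t$, is
$$\Lambda=\frac1{\sigma^2}\sum_{s<t}\eta_s\langle X_s,\theta-\phi\rangle+\frac Q{2\sigma^2},$$
where $\eta_s=Y_s-\langle X_s,\theta\rangle$. Successive conditioning gives, for every $\lambda>0$,
$$\mathbb E_\theta\exp\Big(\lambda\Lambda-\frac{\lambda(1+\lambda)Q}{2\sigma^2}\Big)=1 .$$
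By Hölder's inequality and the bound on $Q$ that holds on $E$,
$$\mathbb P_\theta(E)\le\big(\mathbb E_\theta\mathbf 1_Ee^{-\Lambda}\big)^{\frac\lambda{1+\lambda}}\big(\mathbb E_\theta\mathbf 1_Ee^{\lambda\Lambda}\big)^{\frac1{1+\lambda}}\le\delta_t^{\frac\lambda{1+\lambda}}\exp\Big(\frac{\lambda(w-\alpha_t)^2t}{2\sigma^2}\Big).$$
Take $\lambda=\alpha_t/(w-\alpha_t)$ and use $K=w^2/(2\sigma^2)$. The bound becomes
$$\mathbb P_\theta(E)\le\delta_*^{\alpha_t/w}\exp\Big(-\frac{\alpha_t^2t}{2\sigma^2}\Big).$$
For $\delta_*\le1$, the probability that (10) fails is therefore at most
$$\sum_{t\ge1}\Big(\frac3{\alpha_t}\Big)^d\delta_*^{\alpha_t/\bar w}\exp\Big(-\frac{\alpha^2\sqrt t}{2\sigma^2}\Big).$$
This series converges at $\delta_*=1$. By dominated convergence, it tends to $0$ as $\delta_*\to0$. ∎

### A.9 Proof of Theorem 5

Bounded horizons are handled by always playing $X_0$, so let $T$ be large. Put $n=\lceil\sqrt T\rceil$, $J=\lceil T^{2/3}\rceil$ and $\varepsilon=12/\log T$, so that $M=\lceil T^{1/6}\rceil$. Consider the following policy.

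1. Cycle through $B_1,\dots,B_d$ for $n$ stages. Let $\hat x$ maximize $\langle x,\hat\theta_n\rangle$ over $\mathcal X$.
2. Play $z=(1-\rho)X_0+\rho\hat x\in\mathcal X^\circ$ up to stage $J$.
3. Glide to $\hat x$ and stay there. If a proposal is not certified, play $X_0$ from that stage on.

This policy plays only certified arms, so it is safe.

By Lemma 3, the event $\tau>n$ contributes at most $2TC_\tau/n^2\le2C_\tau$ to the regret. Suppose that $\tau\le n$. Since $\lambda_{\min}(V_n)\ge n/C$, for large $T$ we have $\|\hat\theta_n-\theta\|\le\varepsilon/2$. Hence $g_\theta(\hat x)\le\varepsilon$.

If $g_\theta(X_0)\le(1+6/\rho)\varepsilon$, then every arm played after stage $n$ obeys the same bound, because it lies between $X_0$ and $\hat x$.

Otherwise,
$$m_\theta(\hat x)\ge m_\theta(z)=m_\theta(X_0)+\rho\big(g_\theta(X_0)-g_\theta(\hat x)\big)\ge\gamma+6\varepsilon .$$
Apply Lemma 1 with $z_l=z$ for $l\le J$, and with $z_l$ equal to the proposal afterwards. For large $T$ and all $t>J$, we have $D+1/t\le(2n+1)/J\le\varepsilon$, and (7) holds. As long as all earlier proposals were played, the evidence is thus at least $\gamma+2\varepsilon\ge w+\varepsilon$. By Lemma 3 and induction, every proposal is certified, so $\hat x$ is played from stage $MJ$ on.

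In both cases the regret is at most $2MJ+(1+6/\rho)\varepsilon T=O(T/\log T)$. ∎

### A.10 Proof of Theorem 6

*The exponent.* By (1), $v(\theta)\ge\gamma(1+\|\theta\|)$. A route that stays in $\mathcal X^\circ$ has final margin at most this number.

For any other route, let $x_i$ be its first arm outside $\mathcal X^\circ$, and take $\phi=-x_i/\|x_i\|$. Then $m_\phi(x_i)<0$, and $|\langle x_s,\theta-\phi\rangle|\le\gamma(1+\|\theta\|)$ for $s<i$. Hence $v(\theta)=\gamma(1+\|\theta\|)$. For $\theta\ne0$, the optimal arm lies outside $\mathcal X^\circ$, which gives the formulas for $\kappa$ and $K^*$.

*The lower bound.* Let $\alpha\le\gamma/8$ and $c_1\le\log2$ be small positive constants, to be chosen in terms of $\gamma$. Take $\delta_*$ from Lemma 6 with $\bar w=\gamma$. Put $\xi=c_1/\log T$ and $\theta=\xi e_1$, where $e_1$ is the first coordinate vector.

We have $w\in[\gamma/2,\gamma]$. If $c_*$ is small enough, then also
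$$\gamma-w\le2\sigma^2(K_0-K)/\gamma\le\xi .$$
Write $u_t=\langle X_t,e_1\rangle$ and $Q_t=\sum_{s=1}^tu_s^2$, and work on the event (10).

If $|u_t|\ge\gamma+2\alpha_t$, then $\phi=-(\gamma+2\alpha_t)e_1/u_t$ lies in $\Theta$ and has $m_\phi(X_t)=-2\alpha_t$. By (10) and $|u_t|\le1$,
$$w-2\alpha_t\le\frac{\gamma+2\alpha_t+\xi}{|u_t|}\sqrt{\frac{Q_{t-1}}t}.$$
Define $P_0=\gamma^2$, $P_t=\max\{\gamma^2,Q_t/t\}$ and
$$1+\beta_t=\Big(\frac{\gamma+2\alpha_t+\xi}{w-2\alpha_t}\Big)^2 .$$
Since $w-2\alpha_t\ge\gamma/4$, we have $0\le\beta_t\le C_\gamma(\alpha_t+\xi)$, where $C_\gamma$ depends only on $\gamma$.

Whether or not $|u_t|\ge\gamma+2\alpha_t$, it follows that $u_t^2\le(1+\beta_t)P_{t-1}$. Consequently $P_t\le(1+\beta_t/t)P_{t-1}$. Because $\sum_s\alpha_s/s\le5\alpha$, for all $t\le T$,
$$u_t^2\le\gamma^2\exp\Big(\beta_t+\sum_{s<t}\frac{\beta_s}s\Big)\le\gamma^2\exp\big(C'_\gamma(\alpha+c_1)\big),$$
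where $C'_\gamma$ also depends only on $\gamma$.

Choose $\alpha$ and $c_1$ so that the right side is at most $\gamma$. Then $g_\theta(X_t)=\xi(1-u_t)\ge\xi(1-\sqrt\gamma)$ for all $t\le T$. Hence
$$R_T(\theta)\ge(1-\alpha)(1-\sqrt\gamma)\,c_1T/\log T .$$
Decreasing $c_*$ if necessary completes the proof. ∎

### A.11 Proof of Lemma 2

We use phased elimination with confidence levels that are relaxed in later phases, as in Auer and Ortner (2010) and Wang (2026). First fix a horizon $n$. Put $A_0=A$ and $n_k=2^kd^2$.

The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári 2020, Theorem 21.1), applied in the span of $A_k$, gives a distribution $\pi$ on at most $d^2$ points of $A_k$. Its second moment matrix $\Sigma$ is invertible on that span and satisfies $x^\top\Sigma^{-1}x\le d$ for all $x\in A_k$. All inverses below are taken on this span.

In phase $k$, play each support point $x$ exactly $\lceil n_k\pi(x)\rceil$ times. The phase has between $n_k$ and $2n_k$ plays. If it ends before the horizon, let $\bar\theta_k$ be the least-squares estimate from this phase alone, and set
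$$u_k=\sqrt{d+\log(n/n_k)},\qquad\beta_k=2\sigma u_k\sqrt{d/n_k},$$
$$A_{k+1}=\Big\{x\in A_k:\max_{y\in A_k}\langle y-x,\bar\theta_k\rangle\le2\beta_k\Big\}.$$

Condition on the earlier phases. Let $W$ be the design matrix of phase $k$, and put $\xi=W^{-1/2}\sum_sX_s\eta_s$, with the sum over that phase. Then $\mathbb Ee^{\langle y,\xi\rangle}\le e^{\sigma^2\|y\|^2/2}$ for all $y$. Averaging over $y\sim N(0,I/(2\sigma^2))$ shows that $Z=\|\xi\|/(2\sigma)$ satisfies $\mathbb Ee^{Z^2}\le2^{d/2}$. Since $u_k\ge1$,
$$\mathbb E(Z-u_k)_+\le\mathbb Ee^{Z^2-u_k^2}\le n_k/n .$$
The prediction error on $A_k$ is at most $2\sigma Z\sqrt{d/n_k}$. Hence
$$D_k=\Big(\max_{x\in A_k}|\langle x,\bar\theta_k-\theta\rangle|-\beta_k\Big)_+$$
satisfies $\mathbb ED_k\le2\sigma\sqrt{dn_k}/n$. Set $D_k=0$ for phases that do not end before the horizon.

If a best arm of $A_k$ is eliminated, the empirical maximizer is within $2D_k$ of it in expected reward. Also, every arm of $A_{k+1}$ is within $4\beta_k+2D_k$ of the best arm of $A_k$. So every arm played in phase $k+1$ is within $4\beta_k+2\sum_{i\le k}D_i$ of the best arm of $A$. The expected regret is therefore at most
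$$4d^2+\sum_{k:\,n_k\le n}\big(16n_k\beta_k+2n\,\mathbb ED_k\big)\le4d^2+36\,\sigma d\sqrt n\sum_{k:\,n_k\le n}\sqrt{\frac{n_k}n\Big(1+\log\frac n{n_k}\Big)}.$$
The last sum is bounded by an absolute constant, because the $n_k$ double. Restarting with horizons $1,2,4,\dots$ gives the bound $\Psi$. ∎
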